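# Approximating Data Collection Prioritization: Exact Thresholds for Listed Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Data collection prioritization (DCP) buys questions so that, whatever the answers, the quantities behind a decision are confined to narrow intervals. We ask how far a polynomial-time method must overspend. We consider static designs, an explicit list of $n$ admissible worlds, and a fixed number $m$ of widths aggregated by a monotone norm. The method may exceed the target width by a factor $\gamma\ge1$. We define a constant $\tau(\gamma)$ such that, for all but finitely many $\gamma$, a cost ratio of $\tau(\gamma)\ln n+O(1)$ is achievable and $(1-\varepsilon)\tau(\gamma)\ln n$ is not, unless P = NP. For one quantity the constant is $2$, twice that of test cover. For a sum of $m$ widths at $\gamma=1$ it is $2m$, the number of worlds in the pair identity of DCP, so plain covering is asymptotically optimal. For $1<\gamma<2$ and the same objective, it tends to $\gamma/(\gamma-1)$ as $m$ grows. For $\gamma\ge2$ it is $2$ under every monotone norm. The algorithm for $\gamma>1$ rests on a new fractional form of the covering rows.

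## 1 Introduction

A water utility has simulated a million ways in which a contaminant might have entered its network. It can order assays, and each simulation predicts the result of each assay. The utility does not need to know which simulation is right. It needs to know whether the hospital's supply is affected, or perhaps the approximate exposure in five districts. All samples must be drawn on the same morning, so it cannot wait for one result before ordering the next.

Asking for less than a full diagnosis can only lower the cost of the best order. It need not make that order easier to find. The utility therefore faces a computational question: *how much more than the cheapest adequate order must an efficient method spend, and how much of the excess disappears if somewhat wider intervals are acceptable?*

The utility's problem is an instance of *data collection prioritization* (DCP), introduced by Khalfin [10]. We determine the leading constant of the overspend when the worlds are listed and the number of quantities is fixed.

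### 1.1 Worlds given as a list

Khalfin reduces DCP at a fixed width to weighted set covering. His pair identity expresses the residual width through two indistinguishable worlds for one quantity, and through $2m$ worlds for a sum of $m$ widths. He also shows that, unless P = NP, no polynomial-time method approximates the best width at the same budget within any factor.

This leaves open what a larger budget can buy. With $n$ listed worlds, the covering problem has at most $n^2$ rows for one quantity and $n^{2m}$ for a sum. The greedy rule then overspends by at most $2\ln n+1$ and $2m\ln n+1$.

There is a reason to doubt these constants. In test cover, where every pair of worlds must be separated, covering also gives $2\ln n+1$ [8]. Yet an entropy-based rule achieves $\ln n+1$ [2]. We show that DCP admits no such improvement, even for a single yes/no quantity.

### 1.2 Why a pair costs twice

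Color the worlds red and blue according to the quantity. A group of worlds can be resolved by peeling off its red members or by peeling off its blue members. We build instances in which a hidden labeling dictates, for each group, which color to peel. A design that follows the labeling does one job per group. A design that does not follow it splits its effort evenly between the two jobs in some group, and finishing either job still costs the logarithmic factor of set cover. With $2m$ colors, the effort is split $2m$ ways.

### 1.3 From covering rows to fractional rows

If the width may exceed the target, an optimal design must remove many colors from a cell, while the algorithm may stop after removing a few. Counting surviving tuples of worlds does not exploit this. We replace the tuple count by a product of color counts raised to fractional powers. An inequality shows that this product falls at the required rate whenever the powers sum to at least two. The resulting algorithm meets the lower bound.

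### 1.4 Contributions

Three lines of earlier work bear on these results.

Separating two classes by few tests is the minimum feature problem of Almuallim and Dietterich [1]. For its graph version, Dev et al. [4] prove a ratio of $2\ln n$ and hardness of $(1-\varepsilon)\ln n$. The latter is the best earlier lower bound we know of.

Our reduction builds on the set cover reductions of Lund and Yannakakis [11], Feige [6] and Moshkovitz [12], with ingredients from [5, 13]. The label-dependent choice of colors is what we add.

Potentials that count surviving pairs or tuples are standard in adaptive testing [7, 9]. We add the fractional powers and the inequality that supports them.

The paper contributes the following.

(i) It proves the lower bound $(1-\varepsilon)\tau(\gamma)\ln n$ for every fixed $m$, monotone norm and $\gamma\ge1$, assuming P ≠ NP (Section 3).

(ii) It gives a deterministic algorithm that matches this bound at all but finitely many $\gamma$ (Section 4).

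(iii) It evaluates $\tau$ as in Table 1 (Section 5). It also treats counts of undecided events and closes the gap left in [4] (Section 6).

Section 7 lists what remains open.

Table 1: The constant in front of $\ln n$ for fixed $m$. Arrows denote limits as $m\to\infty$.

| Objective | $\gamma=1$ | $1<\gamma<2$ | $\gamma\ge2$ |
|---|---|---|---|
| one quantity, or $\ell_\infty$ | $2$ | $2$ | $2$ |
| $\ell_1$ | $2m$ | $\to \gamma/(\gamma-1)$ | $2$ |
| $\ell_p$, $1<p<\infty$ | $2m$ | $\to 2(1-2^{-p})/(1-\gamma^{-p})$ | $2$ |
| any monotone norm | $\le 2m$ | $\le\gamma/(\gamma-1)$ | $2$ |

## 2 The problem class

We work with the static problem of [10] under the vacuous credal set. Weights on the metrics are absorbed into the quantities.

### 2.1 Instances and approximation

An instance lists a set $\Omega$ of $n\ge2$ worlds and a menu $\mathcal A$ of $M$ questions. It tabulates the answers $h_a(\omega)$, rational costs $c_a\ge0$, and quantities $f=(f_1,\dots,f_m):\Omega\to\mathbb Q^m$. A design $S\subseteq\mathcal A$ partitions $\Omega$ into *cells*, the classes of worlds that agree on every question in $S$.

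Fix $m$ and a norm on $\mathbb R^m$ that is monotone on nonnegative vectors. For a finite set $Q\subset\mathbb R^m$, let $\mathrm{wid}_i(Q)$ be the range of its $i$-th coordinate. Put $\varphi(Q)=\|\mathrm{wid}(Q)\|$ and $\varphi(\emptyset)=0$. The residual width and the least cost of reaching a target $t$ are

$$W(S)=\max_{C\text{ a cell of }S}\varphi(f(C)),\qquad \mathrm{OPT}(t)=\min\{c(S):W(S)\le t\}.$$

**Definition 1** (Approximation)**.** An $(\alpha,\gamma)$-approximation is a polynomial-time algorithm that, given an instance and an attainable rational target $t\ge0$, returns a design $S$ with $W(S)\le\gamma t$ and $c(S)\le\alpha\,\mathrm{OPT}(t)$.

A list can be written as an integer program with one binary selector per world. Our lower bounds therefore also hold for the mixed-integer admissible sets of [10], on instances whose inner problem is easy.

### 2.2 Deletions and the threshold

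We call the points of a finite set $Q\subset\mathbb R^m$ *colors*.

**Definition 2** (Deletions)**.** Let $\varphi(Q)>t\ge0$. A *deletion* is a set $J\subseteq Q$ with $\varphi(Q\setminus J)\le t$. Writing $x(J)=\sum_{b\in J}x_b$, define

$$\nu(Q,t)=\min\{x(Q):\ x\ge0,\ x(J)\ge1\text{ for every deletion }J\},\tag{1}$$

$$\tau(\gamma)=\sup\{\nu(Q,t):\ \varphi(Q)>\gamma t\}.\tag{2}$$

By linear programming duality, $\nu(Q,t)$ is the largest ratio $q/r$ for which some list of $q$ deletions, with repetitions allowed, uses every color at most $r$ times. It counts the fractionally disjoint ways of repairing a cell.

**Lemma 3** (Shape of $\tau$)**.** *The supremum in (2) is attained with $|Q|\le2m$. The function $\tau$ is nonincreasing and takes finitely many values, all rational and in $[2,2m]$. Moreover, $\tau(1)$ is the largest size, over all $t\ge0$, of an inclusion-minimal set with $\varphi(Q)>t$.*

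*Proof.* Let $Q'\subseteq Q$ consist of a minimizer and a maximizer of each coordinate. Then $\varphi(Q')=\varphi(Q)$, and every deletion of $Q$ intersects $Q'$ in a deletion of $Q'$. Deletions are nonempty, so $\nu(Q,t)\le\nu(Q',t)\le2m$. There are finitely many programs (1) with at most $2m$ variables. Two distinct points with $t=0$ give $\nu=2$. Raising $\gamma$ shrinks the family in (2).

In a minimal set every singleton is a deletion, so $\nu=|Q|$. Conversely, any $Q$ with $\varphi(Q)>t$ contains a minimal set. Every deletion meets that set, so its indicator is feasible in (1). □

Write $\tau^-(\gamma)$ for the left limit of $\tau$ at $\gamma>1$, and put $\tau^-(1)=\tau(1)$. By Lemma 3, $\tau^-$ and $\tau$ differ at only finitely many points.

### 2.3 The main result

**Theorem 4** (Approximation threshold)**.** *Fix $m$, a monotone norm, and $\gamma\ge1$.*

*(i) Unless P = NP, there is no $((1-\varepsilon)\tau(\gamma)\ln n,\ \gamma)$-approximation for any $\varepsilon>0$, even with unit costs.*

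*(ii) There is a deterministic $(\tau^-(\gamma)\ln n+O(1),\ \gamma)$-approximation. For $\gamma=1$ this assumes that $\|u\|\le t$ can be decided in polynomial time for rational $u$ and $t$.*

The $O(1)$ term depends on $m$, the norm and $\gamma$. The assumption in (ii) holds for $\ell_p$ with $p$ an integer or infinite.

## 3 The lower bound

### 3.1 Two published ingredients

A label cover instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that one labeling satisfies.

Dinur and Steurer [5, Corollary 1.4] prove the following for every constant $c$. For instances of size $N_0$ with alphabet size at most $N_0$, it is NP-hard to distinguish value $1$ from value at most $(\log N_0)^{-c}$.

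Their instances may have edge weights. Put $N=N_0^2$ and replace an edge of normalized weight $\theta$ by $\lfloor\theta N\rfloor$ parallel edges. This preserves value $1$ and at most doubles the value. So we may assume that $|U|,|V|,|\Sigma|\le N$, that $N/2\le|E|\le N$, and that the value is either $1$ or $O(\log^{-3}N)$.

The second ingredient is the anti-universal sets of Naor, Schulman and Srinivasan [13]. For fixed $D\ge2$ and any $k$, there is a family $\mathcal G$ of maps $\Sigma\to\{1,\dots,D\}$ with

$$|\mathcal G|\le\Big(\frac D{D-1}\Big)^k k^{O(\log k)}\log|\Sigma|\tag{3}$$

that has the following property. For any at most $k$ distinct labels $\ell$ and any prescribed values $j(\ell)$, some $g\in\mathcal G$ has $g(\ell)\ne j(\ell)$ for all of them. The family can be constructed in time polynomial in $|\Sigma|$ and the bound (3).

### 3.2 The reduction

**Proposition 5** (Gap instances)**.** *Fix $\varepsilon\in(0,1)$, a finite set $Q$, and subsets $J_1,\dots,J_q$ that use each element at most $r\ge1$ times. Given $n$ worlds colored by $Q$, a menu of $M\le n^\varepsilon$ questions, and an integer $K\le M$, it is NP-hard to distinguish two cases.*

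*Yes: Some design has at most $K$ questions, and each of its cells has a single color or has no color from some $J_i$.*

*No: Every design with at most $(1-\varepsilon)(q/r)K\ln n$ questions has a cell containing all colors.*

*The same holds with yes/no questions if "has a single color" is replaced by "has all its colors in some $J_i$."*

*Proof.* Let $\delta>0$ be small in terms of $\varepsilon$. Choose $D\ge2$ with $\ln\frac D{D-1}\le(1+\delta)/D$. Put $k=\lceil C\ln N\rceil$, with the constant $C$ chosen below. We take $N$ large throughout.

*Stars.* Give each $u\in U$ as many copies as it has edges, so that there are $|E|$ copies in all. A *slot* at $v\in V$ is a pair $(e,w)$, where $e=(u,v)$ is an edge and $w$ is a copy of $u$. A *star* is a vertex $v$ with a sequence of $D$ slots $(e_1,w_1),\dots,(e_D,w_D)$ at $v$.

A random slot at $v$ uses a uniform edge and then a uniform copy. A random star takes $v$ with probability proportional to its degree, and then takes $D$ independent random slots. Each $w_j$ is then uniform over all copies.

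*Worlds.* Order $\Sigma$. A *cluster* is a star together with a nondecreasing map $s:\Sigma\to\{1,\dots,q\}$. There are at most $N^{2D+1}(N+1)^q$ clusters. Each cluster has one world $(b,g)$, of color $b$, for every $b\in Q$ and $g\in\mathcal G$.

By (3) there are at most $N^{c_0}e^{(1+\delta)k/D}$ worlds, with $c_0$ independent of $C$. Take $C\ge\max\{c_0D/\delta,\ 3D/\varepsilon\}$, and duplicate worlds until

$$n=\lceil e^{(1+2\delta)k/D}\rceil.$$

This number is polynomial in $N$ and at least $N^{3/\varepsilon}$.

*Questions.* There are $O(\log N)$ yes/no *address* questions that together identify the cluster. There is also a question $(w,\sigma)$ for every copy $w$ and label $\sigma$. In a given cluster, the world $(b,g)$ answers this question with $b$ if, for some position $j$,

$$w_j=w,\qquad \ell=\pi_{e_j}(\sigma)\text{ is defined},\qquad g(\ell)=j,\qquad b\in J_{s(\ell)}.\tag{4}$$

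Otherwise it answers "no." In the yes/no version, the answer $b$ becomes "yes."

Thus $M\le N^3\le n^\varepsilon$. Let $K$ be $|E|$ plus the number of address questions.

*Value 1.* Take a labeling that satisfies all edges. Ask the address questions and, for every copy $w$, ask $(w,\sigma)$ with $\sigma$ the label of its vertex.

Consider a cluster whose vertex $v$ has label $\ell$. A world $(b,g)$ with $b\in J_{s(\ell)}$ satisfies (4) at position $g(\ell)$. A world with $b\notin J_{s(\ell)}$ answers "no" to every chosen question $(w,\sigma)$. Hence every cell either avoids $J_{s(\ell)}$ or has a single color. In the yes/no version, it either avoids $J_{s(\ell)}$ or has all its colors there.

*Small value.* Put $\Lambda=q\lfloor k/r\rfloor$, and let $S$ be a design with

$$|S|\le\frac{\Lambda|E|}{(1+\delta)D}.\tag{5}$$

Let $L(w)=\{\sigma:(w,\sigma)\in S\}$. Call a star *light* if $\sum_j|L(w_j)|\le\Lambda$. For a random star this sum has mean at most $\Lambda/(1+\delta)$. By Markov's inequality, the star is light with probability at least $\delta/(1+\delta)$.

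Say that positions $j\ne j'$ *collide* if $\pi_{e_j}(L(w_j))$ meets $\pi_{e_{j'}}(L(w_{j'}))$. To bound the chance of a collision, label the vertices independently at random. Each $u$ takes a uniform label from the list of a uniform copy. Each $v$ draws a random slot $(e,w)$ and a uniform $\sigma\in L(w)$, and takes $\pi_e(\sigma)$. Undefined choices are filled in arbitrarily.

A uniform edge, with the draws made at its two ends, gives two independent random slots at the same vertex. So for any $j\ne j'$, the expected fraction of satisfied edges is at least

$$\Lambda^{-2}\Pr[\text{the star is light and }j,j'\text{ collide}].$$

A random star is therefore light and has a collision with probability at most $D^2\Lambda^2\cdot O(\log^{-3}N)=o(1)$. Hence some light star has no collision.

Fix such a star, and let $\mathcal L=\bigcup_j\pi_{e_j}(L(w_j))$. Then $|\mathcal L|\le\Lambda$, and each $\ell\in\mathcal L$ comes from a unique position $j(\ell)$. Choose a nondecreasing $s$ that takes each value at most $\Lambda/q$ times on $\mathcal L$.

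For each color $b$, at most $r\Lambda/q\le k$ labels $\ell\in\mathcal L$ have $b\in J_{s(\ell)}$. Choose $g_b\in\mathcal G$ with $g_b(\ell)\ne j(\ell)$ on all of these labels. In the cluster formed by this star and $s$, the worlds $(b,g_b)$ answer "no" to every question $(w,\sigma)\in S$. They also share an address, so one cell contains all colors.

Finally, the right side of (5) equals

$$\frac{1-o(1)}{(1+\delta)(1+2\delta)}\cdot\frac qr\,K\ln n,$$

which exceeds $(1-\varepsilon)(q/r)K\ln n$ when $\delta$ is small. □

*Proof of Theorem 4(i).* Take $(Q,t)$ attaining $\tau(\gamma)$, and deletions $J_1,\dots,J_q$ that use each color at most $r$ times, with $q/r=\tau(\gamma)$. Increase $t$ slightly and move the colors slightly so that all data are rational. This preserves both $\varphi(Q)>\gamma t$ and the listed deletions.

In Proposition 5, let $f(\omega)$ be the color of $\omega$, and use unit costs. In the Yes case $\mathrm{OPT}(t)\le K$. The supposed algorithm then returns at most $(1-\varepsilon)\tau(\gamma)K\ln n$ questions that leave no cell with all colors. In the No case no such design exists. Running the algorithm within its time bound and checking its output distinguishes the two cases. □

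If every listed deletion is disjoint from another listed deletion, then $\varphi(J_i)\le t$ for all $i$, and yes/no questions suffice. This is so in every explicit example below.

## 4 The matching algorithm

### 4.1 Fractional rows

A covering row says that some chosen question must split a given tuple of worlds. The next lemma replaces each member of the tuple by a distribution and gives it a fractional weight.

**Lemma 6** (Fractional rows)**.** *For $b$ in a finite set $Q$, let $p_b$ be a finitely supported distribution on worlds and let $x_b>0$. Suppose that $X=x(Q)\ge2$. Let $S$ be a design such that, for every vector of answers to $S$, the indices $b$ for which that vector has $p_b$-probability zero have total weight at least $1$. Then*

$$\sum_{a\in S}(1-G_a)\ge1,\qquad\text{where }\ G_a=\sum_z\prod_{b\in Q}p_b(h_a=z)^{x_b}.\tag{6}$$

*Moreover, $G_a\le1$ for every question $a$.*

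*Proof.* Call $\eta\in\mathbb R^Q$ a *unit* if $0\le\eta\le x$ and $\eta(Q)=1$, and write $P_\eta=\sum_b\eta_bp_b$. Two units are *compatible* if their sum is at most $x$. Since $X\ge2$, every unit $\eta$ is compatible with the unit $\bar\eta=(x-\eta)/(X-1)$.

For compatible units and any event $A$, the weighted arithmetic–geometric mean inequality gives

$$\prod_bp_b(A)^{x_b}\le\prod_bp_b(A)^{\eta_b}\prod_bp_b(A)^{\eta'_b}\le P_\eta(A)P_{\eta'}(A).\tag{7}$$

So for independent $\omega\sim P_\eta$ and $\omega'\sim P_{\eta'}$,

$$G_a\le\Pr[h_a(\omega)=h_a(\omega')]\le1.\tag{8}$$

Suppose that (6) fails. Then at most one question in $S$ has $G_a\le1/2$.

*Questions with $G_a>1/2$.* By (8), every $P_\eta$ gives some answer probability at least $G_a$. This answer is unique and is locally constant in $\eta$. The units form a convex set, so the same answer $z_a$ works for all of them:

$$P_\eta(h_a\ne z_a)\le1-G_a\quad\text{for every unit }\eta.\tag{9}$$

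If all questions in $S$ are of this kind, choose $\eta$ supported on the indices that give the vector $(z_a)_{a\in S}$ probability zero. The union bound and (9) then yield (6), a contradiction.

*The exceptional question.* So exactly one question $a_0\in S$ has $G_{a_0}\le1/2$. Put

$$E=\sum_{a\ne a_0}(1-G_a)<G_{a_0}\le\tfrac12.$$

Let $\Delta$ be the event that $h_a\ne z_a$ for some $a\in S\setminus\{a_0\}$. Let $\kappa(s,s')=s+s'-2ss'$, which is nondecreasing in each argument on $[0,1/2]^2$.

If exactly one of two worlds lies in $\Delta$, then a question other than $a_0$ separates them. Thus (9) and (8) give, for compatible units,

$$P_\eta(\Delta)\le E<\tfrac12,\qquad \kappa\big(P_\eta(\Delta),P_{\eta'}(\Delta)\big)\le E.\tag{10}$$

For each answer $z$ to $a_0$, the hypothesis provides a unit $\eta^z$ supported on indices with $p_b(\{h_{a_0}=z\}\setminus\Delta)=0$. Put

$$u_z=P_{\eta^z}(h_{a_0}=z),\qquad v_z=P_{\overline{\eta^z}}(h_{a_0}=z).$$

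There are at least two answers, since $G_{a_0}<1$. Name them $1,2,\dots$ so that $u_1\ge u_2\ge\cdots$. We will show that

$$G_{a_0}\le\kappa(u_1,u_2)\le E,\tag{11}$$

which contradicts $E<G_{a_0}$.

*The right inequality in (11).* Choose a unit $\eta'$ with $(\eta^2-\eta^1)_+\le\eta'\le x-\eta^1$. This is possible because the lower vector has total at most $1$ and the upper vector has total at least $1$. Put $s=P_{\eta^1}(\Delta)$ and $s'=P_{\eta'}(\Delta)$.

Under $P_{\eta^z}$, the answer $z$ occurs only inside $\Delta$. Also, $\eta^1+\eta'$ dominates both $\eta^1$ and $\eta^2$, and the answers $1$ and $2$ are disjoint events. Hence

$$u_1\le s<\tfrac12,\qquad u_1+u_2\le s+s'.$$

If $s'\ge u_2$, monotonicity gives $\kappa(s,s')\ge\kappa(u_1,u_2)$. Otherwise put $d=u_2-s'>0$. Then $s\ge u_1+d$, and since $u_1\ge u_2$,

$$\kappa(s,s')\ge\kappa(u_1+d,u_2-d)\ge\kappa(u_1,u_2).$$

In both cases (10) gives $\kappa(u_1,u_2)\le E$.

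*The left inequality in (11).* If $v_1\ge1-u_2$, apply (8) to $\eta^1$ and $\overline{\eta^1}$:

$$G_{a_0}\le u_1v_1+(1-u_1)(1-v_1)=\kappa(u_1,1-v_1)\le\kappa(u_1,u_2).$$

Suppose instead that $v_1<1-u_2$. Summing the identity $u_z+(X-1)v_z=\sum_bx_bp_b(h_{a_0}=z)$ over $z$ gives

$$\sum_zv_z\le1+\frac{1-u_1-u_2}{X-1}\le2-u_1-u_2.$$

By (7),

$$\begin{aligned}G_{a_0}\le\sum_zu_zv_z&\le(u_1-u_2)v_1+u_2\sum_zv_z\\&\le(u_1-u_2)(1-u_2)+u_2(2-u_1-u_2)=\kappa(u_1,u_2).\end{aligned}$$

This proves (11) and the lemma. □

With point masses and unit weights, (6) is an ordinary covering row.

The condition $X\ge2$ cannot be dropped. Take the worlds $\mathbb Z_3^2$, ask both coordinates, and color each world by their sum. With uniform $p_b$ and $x_b=1/2$, the hypothesis on answers holds, but the left side of (6) is $2(1-3^{-1/2})<1$.

### 4.2 The greedy rule

*Proof of Theorem 4(ii).* Suppose first that $\gamma=1$. By Lemma 3, every minimal set of worlds with $\varphi(f(C))>t$ has at most $\tau(1)$ members. Enumerate these sets, of which there are at most $n^{\tau(1)}$. A design is feasible exactly when it splits each of them. Greedy covering [3] has ratio at most $\tau(1)\ln n+1$.

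When $t=0$, for any $\gamma$, the rows are pairs and the ratio is at most $2\ln n+1$.

Now let $\gamma>1$ and $t>0$, and rescale so that $t=1$. Choose $\gamma'\in(1,\gamma)$ with $\tau(\gamma')=\tau^-(\gamma)$, and call this value $X$. By Lemma 3, $X\ge2$.

*Rounding.* Round $f$ down to a grid $\xi\mathbb Z^m$, obtaining $\tilde f$. On any set of worlds this changes $\varphi$ by at most $\rho=\xi\|(1,\dots,1)\|$. Choose a rational $\xi>0$ so small that $\gamma-\rho\ge\gamma'(1+\rho)$.

Choose an integer $R$ with $R\|e_i\|>1$ for every unit coordinate vector $e_i$. Two worlds are *far* if some $f_i$ differs between them by more than $R$. Every design of width at most $1$ separates all far pairs.

*Patterns.* A *pattern* is a set $Q$ of at most $2m$ grid points whose coordinate ranges are at most $R+\xi$ and which satisfies $\varphi(Q)>\gamma'(1+\rho)$. Up to translation there are finitely many patterns, and each grid point lies in at most a constant number $K_0$ of them.

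Every pattern has $\nu(Q,1+\rho)\le X$. So we can fix rational weights $x^Q$ that are feasible in (1) at level $1+\rho$ and have total exactly $X$. We use the same weights for translates. These finitely many constants are part of the algorithm.

*The potential.* Let $n_b(C)$ count the worlds of $C$ with $\tilde f=b$. Define

$$T_Q(C)=\prod_{b\in Q:\ x^Q_b>0}n_b(C)^{x^Q_b},\qquad \Psi(S)=\sum_{C\text{ a cell of }S}\Big(\#\{\text{far pairs in }C\}+\sum_QT_Q(C)\Big).$$

Every nonzero term is at least $1$, and only polynomially many terms are nonzero. Since $T_Q(\Omega)\le\max_{b\in Q}n_b(\Omega)^X$,

$$\Psi(\emptyset)\le n^2+K_0\sum_bn_b(\Omega)^X\le(K_0+1)n^X.\tag{12}$$

If $\Psi(S)=0$, then $W(S)\le\gamma$. To see this, take a cell $C$ with no far pair and $\varphi(f(C))>\gamma$. Then $\varphi(\tilde f(C))>\gamma'(1+\rho)$. A minimizer and a maximizer of each coordinate of $\tilde f(C)$ together form a pattern $Q$ with $T_Q(C)\ge1$.

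*Progress.* Let $S^*$ be an optimal design for target $1$. We claim that every design $S$ satisfies

$$\sum_{a\in S^*}\big(\Psi(S)-\Psi(S\cup\{a\})\big)\ge\Psi(S).\tag{13}$$

It suffices to check each term. Every far pair is separated by some $a\in S^*$.

For a positive term $T_Q(C)$ and each $b$ with $x^Q_b>0$, let $p_b$ be uniform on the worlds of $C$ with rounded value $b$. Adding question $a$ replaces the term by terms with total $T_Q(C)G_a$. Every cell of $S^*$ has rounded width at most $1+\rho$. So the colors of $Q$ missing from its intersection with $C$ form a deletion, and they have weight at least $1$. Lemma 6 gives (13) for this term. It also shows that no question increases $\Psi$.

*Cost.* Ask all free questions first. Then, while $\Psi>0$, add a question whose decrease in $\Psi$ per unit cost is within a factor $1-1/n$ of the best.

By (13), the best ratio is at least $\Psi/\mathrm{OPT}(1)\ge1/c(\mathcal A)$. Polynomially many bits of precision therefore suffice to make this choice. A step from $\Psi$ to $\Psi'$ costs at most

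$$\frac{\mathrm{OPT}(1)}{1-1/n}\cdot\frac{\Psi-\Psi'}{\Psi}.$$

The last fraction is at most $\ln(\Psi/\Psi')$ before the final step, and it equals $1$ at the final step. Nonzero values of $\Psi$ are at least $1$. Summing and using (12) bounds the total cost by $(X\ln n+O(1))\,\mathrm{OPT}(1)$. □

## 5 Evaluating the threshold

For $1\le p<\infty$, write

$$\beta_p(\gamma)=\frac{1-\gamma^{-p}}{1-2^{-p}}.$$

**Proposition 7** (Values of $\tau$)**.**

*(a) For $m=1$, and for $\ell_\infty$ with any $m$, we have $\tau=\tau^-=2$ for all $\gamma\ge1$.*

*(b) For every monotone norm and $\gamma>1$, we have $\tau^-(\gamma)\le\max\{2,\gamma/(\gamma-1)\}$.*

*(c) For $\ell_p$ with $p<\infty$, we have $\tau(1)=2m$. For $1<\gamma<2$ and $\beta=\beta_p(\gamma)$,*

$$\frac{2m}{\lfloor\beta m\rfloor+1}\le\tau(\gamma)\le\tau^-(\gamma)\le\frac2\beta.$$

*Proof.* In (a), every minimal set with $\varphi>t$ is a pair, so Lemma 3 applies.

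*The lower bound in (c).* Let $1\le\gamma<2$. Arrange the colors $e_1,\dots,e_m,-e_1,\dots,-e_m$ in a cycle, and put $r=\lfloor\beta m\rfloor+1\le m$. Removing $r$ consecutive colors lowers $r$ of the widths from $2$ to at most $1$. So these $2m$ arcs are deletions at the level $t$ given by $t^p=(m-r)2^p+r$.

The condition $\varphi(Q)>\gamma t$ reads $m2^p>\gamma^pt^p$. It is equivalent to $r/m>\beta$, which holds. Each color lies in $r$ arcs, so $\tau(\gamma)\ge2m/r$. At $\gamma=1$ this is $2m$, which is also an upper bound by Lemma 3.

*The upper bounds.* Let $\gamma>1$ and $\varphi(Q)>\gamma t$. Write $w=\mathrm{wid}(Q)$ and

$$\Theta(A)=\sum_i\lambda_i\,\mathrm{wid}_i(A)^p.$$

For $\ell_p$, take all $\lambda_i=1$. For a general monotone norm, take $p=1$ and let $\lambda$ be the positive part of a subgradient of the norm at $w$. Monotonicity gives $\lambda\cdot u\le\|u\|$ for all $u\ge0$, with equality at $w$.

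In both cases $\Theta(Q)>0$, and every deletion $J$ satisfies

$$\Theta(Q)-\Theta(Q\setminus J)\ge(1-\gamma^{-p})\Theta(Q).\tag{14}$$

Choose colors $b^{i,+}$ and $b^{i,-}$ attaining the maximum $\overline b_i$ and the minimum $\underline b_i$ of coordinate $i$. For a point $y$ in the bounding box of $Q$, define a measure $\mu_y$ on $Q$. For each $i$, it places mass

$$\lambda_i\big(w_i^p-(y_i-\underline b_i)^p\big)\ \text{ on }b^{i,+},\qquad \lambda_i\big(w_i^p-(\overline b_i-y_i)^p\big)\ \text{ on }b^{i,-}.$$

These two masses sum to between $\lambda_iw_i^p$ and $2(1-2^{-p})\lambda_iw_i^p$. Hence

$$0<\mu_y(Q)\le2(1-2^{-p})\Theta(Q).\tag{15}$$

Map $y$ to the set of coordinatewise medians of $\mu_y$. The values of this map are nonempty boxes inside the bounding box. Its graph is closed because $\mu_y$ is continuous in $y$. By Kakutani's fixed point theorem, some $y$ is a coordinatewise median of $\mu=\mu_y$.

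Let $J$ be a deletion with $\mu(J)<\mu(Q)/2$. For every $i$, the set $Q\setminus J$ then contains a color whose $i$-th coordinate is at most $y_i$ and a color whose $i$-th coordinate is at least $y_i$.

If only $b^{i,+}$ is deleted, the $i$-th width remains at least $y_i-\underline b_i$. The loss in the $i$-th term of $\Theta$ is then at most the mass that coordinate $i$ placed on $b^{i,+}$. The case of $b^{i,-}$ is symmetric. If both are deleted, their two masses cover the whole term.

So $\mu(J)$ is at least the left side of (14). With (15), it follows that every deletion satisfies

$$\frac{\mu(J)}{\mu(Q)}\ge\tfrac12\min\{1,\beta_p(\gamma)\}.$$

Rescaling $\mu$ gives $\nu(Q,t)\le2\max\{1,1/\beta_p(\gamma)\}$. This bound is continuous in $\gamma$, so it also bounds $\tau^-$. Finally, $2/\beta_1(\gamma)=\gamma/(\gamma-1)$. □

Together with Theorem 4, the proposition gives Table 1. For a sum of widths, meeting the target exactly costs a factor $2m\ln n$. A tolerance of ten percent lowers this to at most $11\ln n+O(1)$ for every fixed $m$. Doubling the width lowers it to $2\ln n+O(1)$, and no further constant tolerance improves the leading term unless P = NP.

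## 6 Consequences

### 6.1 Undecided events

The witness-world counts of [10] are sums of widths of events.

**Corollary 8** (Counts of undecided events)**.** *Fix $m$, restrict $f$ to values in $\{0,1\}^m$, and use the $\ell_1$ norm. There is a $(\max\{2,m\}\ln n+1,\ 1)$-approximation. Unless P = NP, its leading constant cannot be lowered, even for yes/no questions of unit cost.*

*Proof.* Consider a minimal set of at least three worlds with width above $t$. Removing any one of them lowers the width, so that world alone disagrees with the others about some event. Distinct worlds require distinct events. Minimal sets therefore have at most $\max\{2,m\}$ members, and greedy covering gives the ratio.

For hardness, use Proposition 5 with singleton deletions. Take $Q=\{0,1\}$ and $t=0$ if $m=1$. Take $Q=\{e_1,\dots,e_m\}$ and $t=m-1$ otherwise. □

### 6.2 Red-blue separation in graphs

In the problem of Dev et al. [4], the vertices of a graph are colored red and blue. The task is to find a smallest vertex set $S$ such that no red vertex and blue vertex have closed neighborhoods with the same intersection with $S$.

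**Corollary 9** (Graphs)**.** *For every $\varepsilon>0$, this problem is NP-hard to approximate within $(2-\varepsilon)\ln n'$ on graphs with $n'$ vertices.*

*Proof.* Apply the yes/no version of Proposition 5 with two colors, the two singleton deletions, and a small parameter $\varepsilon'$. Create a blue vertex for each question, and a blue apex adjacent to all question vertices. For each world, create $\lceil2M\ln n\rceil+1$ vertices of its color, adjacent to the questions it answers with "yes." Then $n'\le n^{1+2\varepsilon'}$ for large $n$.

In the Yes case, the design together with the apex is a solution of size at most $K+1$.

In the No case, take any set of at most $2(1-\varepsilon')K\ln n$ vertices. Its question vertices leave some red world and some blue world unseparated. Each of these worlds has a copy outside the set, and the two copies are not separated.

Since $K\to\infty$ in the construction, a small enough $\varepsilon'$ gives the claim. □

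The ratio $2\ln n'$ of [4] is therefore asymptotically optimal unless P = NP.

### 6.3 Many quantities

The constants in Section 4 grow with $m$. When $m$ is part of the input, a simpler method comes within a factor of two of the lower bound for sums.

**Proposition 10** (Unbounded $m$)**.** *For the $\ell_1$ norm and fixed rational $\gamma>1$, there is a $\big(\tfrac{\gamma}{\gamma-1}(2\ln n+1),\ \gamma\big)$-approximation whose running time is polynomial also in $m$.*

*Proof.* For $y\in\mathbb R_+^{\mathcal A}$, let $d_y(\omega,\omega')$ be the sum of $y_a$ over the questions that separate $\omega$ from $\omega'$. Minimize $c^\top y$ over $y\ge0$ and $u^\pm_{\omega,i}\ge0$, subject to

$$u^\pm_{\omega,i}\ge\big(1-d_y(\omega,\omega')\big)\big(\pm(f_i(\omega')-f_i(\omega))\big)_+,\qquad\sum_i(u^+_{\omega,i}+u^-_{\omega,i})\le t,$$

for all $\omega,\omega',i$. An optimal design is feasible for this linear program, with $u^\pm_{\omega,i}$ the distances from $f_i(\omega)$ to the two endpoints in its cell. So the optimal value is at most $\mathrm{OPT}(t)$.

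The vector $\frac\gamma{\gamma-1}y$ fractionally covers all pairs with $d_y\ge1-1/\gamma$. Greedy covering separates these pairs at no more than $2\ln n+1$ times its cost [3]. Every unseparated pair has $1-d_y>1/\gamma$. Hence the $i$-th width in the cell of $\omega$ is at most $\gamma(u^+_{\omega,i}+u^-_{\omega,i})$, and the widths sum to at most $\gamma t$. □

## 7 Limitations

Our results concern static designs under the vacuous credal set. The algorithms need the worlds as a list, and their running time is not polynomial in the size of a compact mixed-integer description.

At the finitely many jumps of $\tau$, Theorem 4 only places the constant between $\tau$ and $\tau^-$. For sums with $m$ part of the input, a gap of up to a factor of two remains between Proposition 10 and the lower bound $\max\{2,\gamma/(\gamma-1)\}\ln n$.

Inequality (6) holds for distributions supported on any finite sample of admissible worlds. It therefore gives valid cuts for the design problem on mixed-integer admissible sets as well. We have not tested whether these cuts speed up row generation.
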